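\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RI}{\mathit{RI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\title{A Short Proof of the Communication Lower Bounds\\
for Three-Party Secure Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data, Prabhakaran and Prabhakaran proved generic lower bounds on the entropy of
each link in three-party secure computation. In their setting two parties hold
inputs with full support, the third receives a finite, possibly randomized
function in normal form, and security is perfect against one passive party.

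We give a short, self-contained proof of their three main theorems, in the same
generality. It consists of a {\em counting argument} and a {\em cut-and-paste
identity}, both drawn from the product form of transcript probabilities. It
needs no data processing inequality for residual information, no induction on
rounds, and no separate choice of input distribution for the terms of an
entropy expansion. The theorems follow from one explicit inequality for
independent inputs, which for some functions is strictly stronger than they are.
\end{abstract}

\section{Introduction}

Three parties joined by private links can compute any finite function while
keeping their inputs hidden from any one curious party \cite{BGW88,CCD88}. How
much they must communicate is poorly understood. Feige, Kilian and Naor
\cite{FKN94} raised the question in a non-interactive model, where Alice holds
$X$, Bob holds $Y$, and Charlie alone learns the output $Z$.

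Data, Prabhakaran and Prabhakaran \cite{DPP13} allowed arbitrary interaction and
obtained lower bounds that apply to every function and are tight for several.
Their proof combines a cut-set lemma with three tools: a data processing
inequality for residual information due to Wolf and Wullschleger \cite{WW08},
an information inequality proved by induction on rounds, and distribution
switching. In the last of these, the entropy of a link is expanded into terms,
and the terms are bounded under different input distributions. The goal of this
paper is to reach the same theorems with less machinery.

\subsection{Results and Techniques}

We consider perfect security against one passive party, finite alphabets, input
distributions with full support, and functions in normal form. These are the
hypotheses of the three main theorems of \cite{DPP13}, namely Theorems 2, 4
and~5 of the arXiv version.\footnote{Their preliminary Theorem~1 also covers
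inputs without full support. We do not treat that case.} We restate all three
as Theorem~\ref{thm:dpp}.

Write $(X_1,X_2,X_3)=(X,Y,Z)$, let $M_{ij}$ be the transcript on link $ij$, and
let $\{i,j,k\}=\{1,2,3\}$. We show that, for independent inputs,
\begin{equation}\label{eq:intro}
H(M_{ij})\ \ge\ \RI(X_j;X_k)+H(X_i)-H(X_i\sqcap X_k)+\E\log n_{ij}(X_i).
\end{equation}
Here $\sqcap$ is the G\'acs--K\"orner common part, $\RI$ is residual
information, and $n_{ij}(x_i)$ is the largest number of values of $X_j$
compatible with $x_i$ and one value of $X_k$. The proof splits $H(M_{ij})$ as
$H(M_{ij}|M_{ik})+I(M_{ij};M_{ik})$ and has three steps.

\begin{itemize}
\item {\em Counting} (Lemma~\ref{lem:count}). Given $X_i$ and $M_{ik}$, no
value of $M_{ij}$ has probability above $1/n_{ij}(X_i)$. This holds under every
input distribution at once, and it replaces term-by-term switching.

\item {\em One link reveals at most the common information}
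(Lemma~\ref{lem:link}). This is nearly immediate from the definition of
$\sqcap$. It replaces the data processing inequality for residual information,
its variational formula, and the connectivity arguments.

\item {\em Cut and paste} (Lemma~\ref{lem:paste}). We run each party against
two dummies, each of which imitates a neighbour on a single link. Multiplying
the probabilities of the three runs shows that
$I(M_{ij};M_{ik})-I(M_{ij};M_{ik}|M_{jk})$ is a sum of three divergences. This
replaces the induction and its cases. Unbounded protocols and infinite entropies
need no separate treatment.
\end{itemize}

The theorems of \cite{DPP13}, dependent inputs included, then follow because
entropy is at most the logarithm of support size, and because the distribution
of a party's view depends only on the distribution of its own data. In
Section~\ref{sec:examples} we give a function for which \eqref{eq:intro} yields
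$3n/2$ bits on the Alice--Bob link, where those theorems yield $n$.

\subsection{Related Work}

The closest work is \cite{DPP13} and its journal version \cite{DPP16}, which
relies on the same three tools. We take from them the split of $H(M_{ij})$ and
the observation that a secure protocol stays secure under a change of input
distribution. Lemma~\ref{lem:count}(a) is their cut-set lemma, the last
assertion of Lemma~\ref{lem:link} corresponds to their Lemma~3, and the
inequality in Lemma~\ref{lem:paste} is their Lemma~4. All of these are proved
here from scratch.

Anilkumar et al.\ \cite{ARN23} applied data processing and switching to
three-secret sharing, with distributions ranging over the whole set of allowed
triples. Our Theorem~\ref{thm:count} could also be obtained by evaluating the
supremum in their inequality~(17). Arguments about the supports of transcripts
give bounds for particular functions in \cite{RRTP16,PPPS19,ARN23}. Liu, Li
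and Li \cite{LLL26} recently proved a transcript inequality for general networks
by following the transmissions in time order and separating the roles of sender
and receiver. The same separation underlies Lemma~\ref{lem:paste}.

Our elementary ingredients are classical. The product form and its use for
cutting and pasting are standard in communication complexity \cite{BJKS04}. The
count adapts Shannon's argument that a perfect cipher needs as many keys as
messages \cite{Sha49}; see \cite{BDV98} for a secret sharing counterpart.
Lemma~\ref{lem:link} is a form of double Markovity \cite{CK11}. The splitting of
a dialogue's distribution into its two directions comes from the theory of
directed information \cite{Mas90,Kra98}. We have not seen the identity in
Lemma~\ref{lem:paste} elsewhere.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are binary, entropies may be infinite, and always
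$\{i,j,k\}=\{1,2,3\}$. Alice, Bob and Charlie are parties $1,2,3$, with data
$(X_1,X_2,X_3)=(X,Y,Z)$ in finite sets $\X,\Y,\Z$. We regard the function to be
computed as an array $W(x,y,z)=p_{Z|XY}(z|x,y)$, with support $S$. {\em Every
input distribution in this paper has full support}, so $(X,Y,Z)$ always has
support $S$.

We use Gibbs' inequality in the following form. If $U$ has mass function $p$
and $q\ge0$ sums to at most $1$, then $\log(p(U)/q(U))$ has an integrable
negative part, and its expectation $D(p\|q)$ lies in $[0,\infty]$.

\paragraph{Protocols.}
Each party runs a program with its own independent coins. A round consists of
one finite, possibly empty, bit string in each direction of each link; we list
these six messages in a fixed order. With probability $1$, only finitely many
messages are nonempty. We extend the programs arbitrarily to incoming messages
for which they are unspecified.

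Let $M_{ij}=M_{ji}$ be the sequence of messages on link $ij$,\footnote{In
\cite{DPP13} the messages are prefix-free codewords and are concatenated. The
result parses uniquely, so the entropies are the same.} and let
$M_i=(M_{ij},M_{ik})$. The letters $a,b,c$ denote values of
$M_{23},M_{31},M_{12}$, the links {\em opposite} Alice, Bob and Charlie.

Let $\alpha(x,b,c)$ be the probability that Alice, given input $x$ and fed the
incoming messages recorded in $b$ and $c$, sends the outgoing messages recorded
there. Define $\beta(y,a,c)$ likewise for Bob, and $\gamma(z,a,b)$ for Charlie,
who must in addition output $z$. An execution produces $(a,b,c,z)$ exactly when
all three events occur, and the events depend on separate coins. This gives the
{\em product form}
\begin{equation}\label{eq:product}
\Pr[a,b,c,z\mid x,y]=\alpha(x,b,c)\,\beta(y,a,c)\,\gamma(z,a,b).
\end{equation}

\paragraph{Secure Computation.}
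A protocol is {\em secure} if Charlie's output on inputs $x,y$ has distribution
$W(x,y,\cdot)$, and $M_i-X_i-(X_j,X_k)$ is a Markov chain for each $i$.

For $(x,y,z)\in S$, let $P_{xyz}(a,b,c)$ be the distribution of the transcripts
given $(x,y,z)$. It is \eqref{eq:product} divided by $W(x,y,z)$. The Markov
chains say that its pair marginals have the form
\begin{equation}\label{eq:privacy}
P_{xyz}(b,c)=P_x(b,c),\qquad P_{xyz}(a,c)=P_y(a,c),\qquad P_{xyz}(a,b)=P_z(a,b),
\end{equation}
where each right side depends only on the datum in its subscript. These
conditions do not mention $p_{XY}$. So a protocol secure for one input
distribution is secure for all, and the distribution of $M_i$ depends only on
that of $X_i$.

\paragraph{Normal Form.}
A {\em slice} of $W$ is the matrix obtained by fixing one coordinate. The
function is in {\em normal form} if no slice is a multiple of a different slice
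in the same direction. This agrees with \cite{DPP13}: since $\sum_zW(x,y,z)=1$,
proportional $x$-slices or $y$-slices are equal. In normal form no slice is
zero.

\paragraph{Common Information and Residual Information.}
The common part $U\sqcap V$ is a random variable of maximum entropy among those
that are both a function of $U$ and a function of $V$ \cite{GK73}. Residual
information \cite{WW08,PP14} is $\RI(U;V)=I(U;V)-H(U\sqcap V)$. We need only
these definitions.

\section{Lower Bounds on Communication Complexity}\label{sec:bounds}

Throughout this section, $W$ is in normal form and a secure protocol for it is
fixed. Equations \eqref{eq:product} and \eqref{eq:privacy} and the normal form
treat the three parties alike, so we write the proofs of the lemmas for one
ordering of the parties.

\subsection{Preliminary Lower Bounds by Counting}

Define
\[
n_{ij}(x_i)=\max_{x_k}\big|\{x_j:(x_1,x_2,x_3)\in S\}\big|,\qquad
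L_{ij}=H(X_i)-H(X_i\sqcap X_k)+\E\log n_{ij}(X_i).
\]
The order of $i$ and $j$ matters in both.

\begin{lem}\label{lem:count}
{\rm(a)} $M_i$ determines $X_i$.\quad
{\rm(b)} Given $X_i=x_i$ and the value of $M_{ik}$, every value of $M_{ij}$ has
probability at most $1/n_{ij}(x_i)$.
\end{lem}
\begin{proof}
Take $(i,j,k)=(1,2,3)$.

(a) Suppose $P_x(b,c)>0$. Then $\alpha(x,b,c)>0$, and summing
\eqref{eq:product} over $a$ gives
\[
W(x,y,z)\,P_x(b,c)=\alpha(x,b,c)\sum_a\beta(y,a,c)\,\gamma(z,a,b)
\qquad\text{for all }y,z.
\]
Thus the slice $W(x,\cdot,\cdot)$ is a positive multiple of a matrix determined
by $(b,c)$. By the normal form, at most one $x$ has this property.

(b) Fix $x,b,c$, and choose $z$ for which $n_{12}(x)$ values of $y$ satisfy
$(x,y,z)\in S$. For each such $y$, \eqref{eq:privacy} gives
\[
P_x(b,c)=\sum_aP_{xyz}(a,b,c)\le\sum_{a:\,P_y(a,c)>0}P_z(a,b).
\]
By part (a) for Bob, the ranges of summation for different $y$ are disjoint.
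Adding over $y$, we get $n_{12}(x)P_x(b,c)\le P_z(b)$. Finally $P_z(b)=P_x(b)$,
since both are marginals of the same $P_{xyz}$.
\end{proof}

\begin{lem}\label{lem:link}
$I(X_i;M_{ij})\le H(X_i\sqcap X_j)$. If $X_i\sqcap X_j$ is constant, then
$M_{ij}$ has the same distribution under every input distribution.
\end{lem}
\begin{proof}
Let $Q$ be the $M_{ij}$-marginal of $P_{XYZ}$, a random variable whose values
are distributions. By \eqref{eq:privacy}, $Q$ is a function of $X_i$ and also a
function of $X_j$, so $H(Q)\le H(X_i\sqcap X_j)$. Given $X_i$, the transcript
$M_{ij}$ has distribution $Q$. Hence $X_i-Q-M_{ij}$ is a Markov chain, and
$I(X_i;M_{ij})\le H(Q)$. If $X_i\sqcap X_j$ is constant, then $Q$ is the same
at every point of $S$.
\end{proof}

\begin{thm}\label{thm:count}
For a secure protocol computing a function in normal form, on inputs with full
support, $H(M_{ij}|M_{ik})\ge L_{ij}$.
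\end{thm}
\begin{proof}
By Lemma~\ref{lem:count}(a),
$H(M_{ij}|M_{ik})=H(X_i|M_{ik})+H(M_{ij}|M_{ik},X_i)$. The first term is at
least $H(X_i)-H(X_i\sqcap X_k)$ by Lemma~\ref{lem:link}. The second is at least
$\E\log n_{ij}(X_i)$ by Lemma~\ref{lem:count}(b).
\end{proof}

\subsection{A Cut-and-Paste Identity and Improved Lower Bounds}

It remains to bound $I(M_{ij};M_{ik})$. The next lemma does not use security.
We write $p$ for probabilities in the real execution.

A {\em dummy} for party $j$ on link $ij$ sees only that link. On $j$'s turn, it
draws the next message from its conditional distribution under $p$, given the
earlier messages on the link. (After a history of probability zero it sends the
empty message.) Let $q_i(m)$ be the probability that party $i$ sees the pair of
transcripts $m$ when it is run, with its usual input distribution, against
independent dummies for $j$ and $k$. This run need not terminate, but in any
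case $\sum_m q_i(m)\le1$.

\begin{lem}\label{lem:paste}
If $X$ and $Y$ are independent, then
\[
I(M_{ij};M_{ik})=I(M_{ij};M_{ik}|M_{jk})+\sum_{\ell=1}^3D(p_{M_\ell}\|q_\ell)
\ \ge\ I(M_{ij};M_{ik}|M_{jk}).
\]
\end{lem}
\begin{proof}
Averaging \eqref{eq:product} over the independent inputs and summing over $z$
gives
\[
p(a,b,c)=\bar\alpha(b,c)\,\bar\beta(a,c)\,\bar\gamma(a,b),
\]
where $\bar\alpha=\sum_xp(x)\alpha$, $\bar\beta=\sum_yp(y)\beta$ and
$\bar\gamma=\sum_z\gamma$. Expand each of $p(a),p(b),p(c)$ by the chain rule,
one message at a time, and let $d_\ell(\cdot)$ collect the factors of the
messages {\em received} by party $\ell$. Then
\[
p(a)=d_2(a)d_3(a),\qquad p(b)=d_1(b)d_3(b),\qquad p(c)=d_1(c)d_2(c).
\]
These factors are the probabilities with which the dummies choose their
messages, so
\[
q_1(b,c)=\bar\alpha(b,c)\,d_1(b)d_1(c),\quad
q_2(a,c)=\bar\beta(a,c)\,d_2(a)d_2(c),\quad
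q_3(a,b)=\bar\gamma(a,b)\,d_3(a)d_3(b).
\]
Multiplying, we obtain the cut-and-paste identity
\begin{equation}\label{eq:paste}
q_1(b,c)\,q_2(a,c)\,q_3(a,b)=p(a,b,c)\,p(a)\,p(b)\,p(c).
\end{equation}
Whenever $p(a,b,c)>0$, it can be rearranged as
\[
\frac{p(b,c)}{p(b)p(c)}
=\frac{p(b,c|a)}{p(b|a)p(c|a)}\cdot
\frac{p(b,c)}{q_1(b,c)}\cdot\frac{p(a,c)}{q_2(a,c)}\cdot\frac{p(a,b)}{q_3(a,b)}.
\]
Take logarithms and expectations. By Gibbs' inequality, each of the four
logarithms on the right has an integrable negative part and a nonnegative
expectation, so the expectations add. This is the claim for $i=1$, and
\eqref{eq:paste} is symmetric in the parties.
\end{proof}

\begin{thm}\label{thm:main}
For a secure protocol computing a function in normal form, on independent
inputs with full support,
\[
H(M_{ij})\ge\RI(X_j;X_k)+L_{ij}.
\]
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:paste}, \ref{lem:count}(a) and~\ref{lem:link}, in that order,
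\begin{align*}
I(M_{ij};M_{ik})&\ge I(M_{ij};M_{ik}|M_{jk})\ge I(X_j;X_k|M_{jk})\\
&=I(X_j;X_k,M_{jk})-I(X_j;M_{jk})\ge I(X_j;X_k)-H(X_j\sqcap X_k).
\end{align*}
Add the bound of Theorem~\ref{thm:count}.
\end{proof}

\subsection{The Theorems of Data, Prabhakaran and Prabhakaran}

The function satisfies {\em Condition~1} if $\X$ cannot be split into two
nonempty parts whose sets of possible outputs, taken over all $y$, are disjoint.
{\em Condition~2} is the same statement for $\Y$. All suprema below range over
distributions with full support.

\begin{thm}[{\cite[Theorems 4, 5 and 2]{DPP13}}]\label{thm:dpp}
Let $p_{Z|XY}$ be in normal form and let $p_{XY}$ have full support. Every
secure protocol satisfies the following bounds.
\begin{enumerate}
\item With $X\sim p_X$, and $Z',Z''$ the outputs on the independent pairs
$(X,Y')$, $(X,Y'')$,
\begin{equation}\label{eq:31}
H(M_{31})\ge\sup_{p_{Y'}}\RI(Y';Z')+\sup_{p_{Y''}}H(X,Z''|Y'').
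\end{equation}
With $Z',Z''$ the outputs on the independent pairs $(X',Y')$, $(X',Y'')$,
\begin{equation}\label{eq:12}
H(M_{12})\ge\sup_{p_{X'}}\Big(\sup_{p_{Y'}}\RI(Y';Z')
+\sup_{p_{Y''}}\big[\RI(X';Z'')+H(X',Y''|Z'')\big]\Big).
\end{equation}
Both bounds also hold with Alice and Bob exchanged.

\item Under Condition~1, the right side of \eqref{eq:31} may be replaced by its
supremum over $p_X$. Under Condition~2, the corresponding bound on $H(M_{23})$
may be replaced by its supremum over $p_Y$.

\item For the link $ij=12$, for $ij=31$ under Condition~1, and for $ij=23$
under Condition~2,
\[
H(M_{ij})\ge\sup_{p_{X'Y'}}\Big(\max\{\RI(X_i';X_k'),\RI(X_j';X_k')\}
+H(X_i',X_j'|X_k')\Big),
\]
where $(X_1',X_2')=(X',Y')$ may be dependent and $X_3'$ is the output on
this pair.
\end{enumerate}
\end{thm}

\begin{proof}
Which functions of $X_i$ are also functions of $X_k$ is decided by $S$ alone.
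So $L_{ij}=L_{ij}(p_{X_i})$ depends only on the distribution of $X_i$. Since
$H(X_j|X_i,X_k)\le\E\log n_{ij}(X_i)$, under every input distribution
\begin{equation}\label{eq:compare}
L_{ij}\ \ge\ H(X_i)-H(X_i\sqcap X_k)+H(X_j|X_i,X_k)
\ =\ \RI(X_i;X_k)+H(X_i,X_j|X_k).
\end{equation}

The distribution of $M_{31}$ depends only on $p_X$. We may therefore apply
Theorem~\ref{thm:main} under $p_Xp_{Y'}$, and get
$H(M_{31})\ge\RI(Y';Z')+L_{13}(p_X)$. By \eqref{eq:compare} under $p_Xp_{Y''}$,
we have $L_{13}(p_X)\ge H(X,Z''|Y'')$. This proves \eqref{eq:31}.

Next, $X\sqcap Y$ is constant because $p_{XY}$ has full support. Under
Condition~1, $X\sqcap Z$ is constant, since a nonconstant $g(X)=h(Z)$ would give
a forbidden split of $\X$. Under Condition~2, $Y\sqcap Z$ is constant. By
Lemma~\ref{lem:link}, the entropy of each link named in part~3 can thus be
computed under any input distribution. This gives part~2. With
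Theorem~\ref{thm:count} and \eqref{eq:compare}, applied to $L_{ij}$ and to
$L_{ji}$, it gives part~3.

Finally, Theorem~\ref{thm:main} under $p_{X'}p_{Y'}$ gives
$H(M_{12})\ge\RI(Y';Z')+L_{12}(p_{X'})$, and \eqref{eq:compare} under
$p_{X'}p_{Y''}$ turns this into \eqref{eq:12}. The same arguments apply with
Alice and Bob exchanged.
\end{proof}

\section{Application to Specific Functions}\label{sec:examples}

We illustrate the direct use of Theorem~\ref{thm:main} with two functions, both
in normal form. The protocol is secure for some input distribution with full
support.

\paragraph{Remote Oblivious Transfer.}
Alice holds $r\ge2$ strings of $n\ge1$ bits, Bob holds an index, and Charlie
learns the indexed string. All three common parts are constant, so we may choose
the input distribution freely. We have $n_{13}=n_{23}=1$ and
$n_{21}=2^{n(r-1)}$. Uniform inputs give $H(M_{31})\ge L_{13}=nr$.

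Now keep $Y$ uniform and let $p_X$ approach the uniform distribution on tuples
of $r$ equal strings. Then $\RI(X;Z)=I(X;Z)$ tends to $n$. Hence
\[
H(M_{23})\ge n+L_{23}=n+\log r,\qquad H(M_{12})\ge n+L_{21}=nr+\log r.
\]
These are the bounds by which \cite{DPP13} showed the protocol of \cite{FKN94}
to be optimal.

\paragraph{A Strict Improvement.}
Let Alice's input be constant and let $Y\in\{0,1\}^n$, with $n\ge1$. Charlie
receives $Y$ with probability $1/2$, and an erasure symbol otherwise. Then
$Y\sqcap Z$ is constant, and $\RI(Y;Z)=H(Y|Z)=H(Y)/2$. Each bound on
$H(M_{12})$ in Theorem~\ref{thm:dpp} therefore equals $n$. However, every $y$ is
compatible with an erasure, so $n_{12}=2^n$. Theorem~\ref{thm:main} with uniform
$Y$ gives $H(M_{12})\ge3n/2$.

\paragraph{Open Problems.}
Our proof discards the three divergences in Lemma~\ref{lem:paste}, which
measure how well each party can tell its real neighbours from dummies. Any lower
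bound on their sum could be added to Theorem~\ref{thm:main}. We do not know
whether this can close the gaps left in \cite{DPP13} for the Alice--Bob link of
{\sc and} and {\sc sum}.

\end{document}
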